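\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf{1}}

\title{Variance estimation after matching in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard errors for matching estimators are justified by assuming that matched units become alike, so that their discrepancy can be set aside. With many covariates or poor overlap this assumption fails. The discrepancy can then vary as much as the rest of the estimator, and some controls are reused many times. This paper gives a sampling theory for matching with replacement, with a fixed number of matches, that does not rely on close matches. The covariates may lie in any space, be compared by any dissimilarity, and have distributions that change with the sample size. No overlap, smoothness or homoskedasticity is assumed.

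There are three main results. First, the estimator, discrepancy included, is asymptotically normal about its mean under a Lindeberg condition on the number of times each control is used. Second, we construct a variance estimator from a short list of nearest controls for each treated unit. For every fixed order it is asymptotically conservative, and its excess decays geometrically in the order. Third, the reuse condition is necessary. For equal weights it is equivalent to asymptotic normality under all admissible outcome distributions, and to the existence of any consistent variance estimator for them.

The resulting intervals cover the mean of the estimator. They cover the average treatment effect on the treated whenever the mean bias is small relative to the standard error.
\end{abstract}

\section{Introduction}

Matching estimates a treatment effect by comparing each treated unit with its nearest controls. Abadie and Imbens (2006) derived the large-sample distribution of the estimator and a consistent variance estimator. They later showed that the ordinary bootstrap fails (Abadie and Imbens, 2008) and developed a regression correction for the bias (Abadie and Imbens, 2011). Otsu and Rai (2017) gave a weighted bootstrap for the corrected estimator.

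Meng, Smith and Miratrix (2025) sought a variance estimator that only matches treated units to controls, allows general local weights, and stays valid when controls are heavily reused. They note that high-dimensional covariates aggravate reuse, and they leave that setting to future work. The concentration of nearest-neighbor relations on a few points in high dimensions is well documented (Radovanovi\'c et al., 2010).

These analyses share one step. Matched sets shrink, so the discrepancy between the regression function at a treated unit and at its matches can be subtracted or neglected. Outcome differences between neighbors then measure noise. Recent limit theorems keep this structure and work in fixed dimension with overlap (Lin et al., 2023; Chen and Han, 2024; Shi et al., 2024; and, for matching without replacement, Jin, 2026). Viel (2026) weakens the support and overlap conditions for bounds on mean squared error. General central limit theorems for nearest-neighbor statistics do not need to remove the discrepancy, but they use bounds on reuse or volume growth that depend on the dimension (Chatterjee, 2008; Lachi\`eze-Rey et al., 2019).

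In regression, the sandwich formula gives a correct standard error even when the model is wrong (White, 1982). We obtain a counterpart for matching, which is correct even when the matches are poor. The contributions are as follows.

\begin{itemize}
\item \textbf{A central limit theorem without geometric assumptions.} The $k$th Hoeffding component of the estimator in the control sample has variance at most a constant times $k^{3M-1}2^{-k}$ times the expected inverse effective sample size (Theorem~\ref{thm:decay}). Here $M$ is the number of matches, and the constant does not depend on the covariate space. The estimator is asymptotically normal when no control dominates (Theorem~\ref{thm:clt}).

\item \textbf{A standard error for the whole estimator.} A short alternating sum of iterated jackknives estimates the total variance, including that of the discrepancy (Theorem~\ref{thm:var}). It uses no outcome model and no matching within treatment arms.

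\item \textbf{A necessary and sufficient condition.} If some control dominates, normality fails for some bounded outcome distribution. In that case no variance estimator is consistent for all admissible outcome distributions, even one that knows the covariate distributions (Theorem~\ref{thm:iff}).
\end{itemize}

Several tools come from earlier work. Alternating expansions of a variance in iterated jackknives are due to Houdr\'e (1997) and Bousquet and Houdr\'e (2019), building on Efron and Stein (1981). Damping an alternating series at the edge of its convergence is familiar from the unseen species problem (Good and Toulmin, 1956; Efron and Thisted, 1976). Normal limits for degenerate $U$-statistics through fourth moments and contractions follow de Jong (1990) and D\"obler and Peccati (2019). The new ingredients are two bounds that replace geometry. A counting argument controls every iterated jackknife by the ordinary reuse counts, and an application of Hardy's inequality controls the contractions by the same counts.

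\section{Problem Setup}

\subsection{Model}

We condition on the treatment indicators. There are $n_T\ge2$ treated units, indexed by $t\in\mathcal T$, and $n_C\ge 2M$ controls, indexed by $j\in\mathcal C$. Unit $i$ has covariate $X_i$ and real outcome $Y_i$. Limits are taken along a sequence of problems. Everything may change along the sequence except $M$ and the constants named in the assumptions.

\begin{assumption}[Sampling]\label{a:samp}
The pairs $(X_i,Y_i)$ are independent, and identically distributed within each arm. The covariates take values in a measurable space $\mathcal X$, with law $Q$ among treated units and $P$ among controls.
\end{assumption}

\begin{assumption}[Moments]\label{a:mom}
For constants $b,\delta>0$, $\E[|Y_i|^{2+\delta}\mid X_i]\le b^{2+\delta}$ in both arms.
\end{assumption}

\subsection{Estimand and the Estimator}

A measurable function $\dist:\mathcal X^2\to\mathbb R$ ranks the controls from each point $x$. It need not be a metric. Let $N_m(x)$ be the set of the $m$ controls with smallest $\dist(x,X_j)$.

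\begin{assumption}[Matching rule]\label{a:rule}
For every $x$, $\dist(x,X)$ has a continuous distribution when $X\sim P$. Unit $t$ is matched to $\mathcal C_t=N_M(X_t)$. Its weights $w_{jt}$ are a given measurable function of $X_t$ and the ranked covariates in $\mathcal C_t$, with $\sum_{j\in\mathcal C_t}|w_{jt}|\le\bar w$ for a constant $\bar w$.
\end{assumption}

Ties can be removed by adding random labels to the covariates. \emph{Equal weights} means $w_{jt}=1/M$. We call $(n_T,n_C,P,Q,\dist)$ the \emph{design}. The estimator, its mean and its variance are
\[
\hat\tau=\frac1{n_T}\sum_{t\in\mathcal T}h_t,\qquad h_t=Y_t-\sum_{j\in\mathcal C_t}w_{jt}Y_j,\qquad \theta=\E\hat\tau,\qquad V=\Var\hat\tau .
\]
Let $f_0$ be the regression function among controls. Under unconfoundedness and $Q\ll P$, the average treatment effect on the treated is $\tau=\E Y_t-\int f_0\,dQ$. Neither condition is needed for inference on $\theta$.

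\section{The Inference Problem}

The error $\hat\tau-\tau$ is the sum of outcome noise, sampling variation in the treatment effects, and the discrepancy
\[
B_n=\frac1{n_T}\sum_t\Bigl(f_0(X_t)-\sum_{j}w_{jt}f_0(X_j)\Bigr).
\]
The classical limit theorem concerns $\hat\tau-B_n-\tau$. Ours concerns $\hat\tau-\theta=\hat\tau-\E B_n-\tau$, which retains the random part of $B_n$.

\subsection{The Bias Term}

Let $\bar p(z)=\Pr(j\in\mathcal C_t\mid X_j=z)$ be the chance that a given treated unit uses a control located at $z$. For equal weights, write $\varrho=dQ/dP$ and $\bar\varrho=n_C\bar p/M$. Averaging the imputed outcomes gives
\begin{equation}\label{eq:bias}
\theta-\tau=\int f_0\,(\varrho-\bar\varrho)\,dP .
\end{equation}
This is the view of matching as density ratio estimation taken by Lin et al.\ (2023). Sections~\ref{sec:ex} and~\ref{sec:ext} give conditions under which \eqref{eq:bias} is negligible.

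\subsection{Control Reuse Assumptions}

Let $K_j$ be the number of treated units matched to control $j$, and put
\[
s^2=\E\sum_{j\in\mathcal C}(K_j/n_T)^2 .
\]
For equal weights, $s^2/M^2$ is the expected inverse of the effective control sample size used by Meng et al.\ (2025). It may be much larger than $1/n_T+1/n_C$.

\begin{assumption}[No dominant control]\label{a:lind}
For every $\varepsilon>0$,
\[
\E\sum_{j\in\mathcal C}(K_j/n_T)^2\,\one\{K_j/n_T>\varepsilon s\}=o(s^2).
\]
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:nd}
$V\ge cs^2$ for a constant $c>0$.
\end{assumption}

Assumption~\ref{a:lind} involves only the design, and its sample analogue can be inspected before any outcome is seen. For equal weights, Assumption~\ref{a:nd} holds whenever $\Var(Y_j\mid X_j)\ge\sigma^2>0$ among controls, because conditioning on the covariates gives $V\ge\sigma^2s^2/M^2$.

\subsection{Decomposition of Variance Components}

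Let $T$ and $v$ be the conditional mean and variance of $h_t$ given the control sample. Then $T$ is a symmetric function of the controls. Write its Hoeffding decomposition as $T=\theta+\sum_{\emptyset\ne U\subset\mathcal C}g_U$, where $g_U$ depends only on the controls in $U$ and integrates to zero in each of them. With $c_k=\sum_{|U|=k}\E g_U^2$,
\begin{equation}\label{eq:V}
V=\frac{\E v}{n_T}+\sum_{k\ge1}c_k .
\end{equation}
For a smooth statistic only $c_1$ matters. For matching every order can contribute, but the contributions decay at a universal rate.

\begin{theorem}[Geometric decay]\label{thm:decay}
Under Assumptions~\ref{a:samp}--\ref{a:rule}, for every design and every $k\ge1$,
\[
c_k\le 8\bar w^2b^2\,k^{3M-1}\,2^{-k}\,s^2 .
\]
In particular $V\le Cs^2$, where $C$ depends only on $M,\bar w,b$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:decay}.

The base $2$ cannot be improved. Take $M=1$, a single treated covariate value, and control outcomes that are pure noise with variance $\sigma^2$. Redraw each control with probability $1-u$. The covariance of the old and new values of $T$ is $\sum_kc_ku^k$. It also equals $\sigma^2$ times the probability that the nearest control is unchanged, which tends to $u/(2-u)$ as $n_C\to\infty$. Hence $c_k\to\sigma^22^{-k}$.

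\subsection{The Central Limit Theorem}

\begin{theorem}[Central limit theorem]\label{thm:clt}
Under Assumptions~\ref{a:samp}--\ref{a:nd}, $(\hat\tau-\theta)/\sqrt V\xrightarrow{d}N(0,1)$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:main}.

\section{The Standard Error Estimator}

\subsection{Iterated Deletions}

Let $h_t^{-U}$ be the matched difference of unit $t$ after the controls in $U$ are deleted and $t$ is rematched. For $S\subset\mathcal C$, define
\[
D_Sh_t=\sum_{U\subset S}(-1)^{|U|}h_t^{-U}.
\]
If $|S|=m$, this vanishes unless $S\subset N_{M+m-1}(X_t)$ (Lemma~\ref{lem:count}). Put
\begin{equation}\label{eq:J}
\hat J_m=\frac1{n_T(n_T-1)}\sum_{t\ne t'}\sum_{|S|=m}D_Sh_t\,D_Sh_{t'}\;-\;\one\{m=1\}\frac{\bar D^2}{n_C},
\qquad \bar D=\frac1{n_T}\sum_{t}\sum_jD_{\{j\}}h_t .
\end{equation}
For a single match with weight one, the formula is simple. Let $\Delta_{tm}$ be the outcome of the $(m+1)$th nearest control to $t$ minus that of the $m$th nearest. Then $\bar D$ is the average of the $\Delta_{t1}$, and
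\[
\sum_{|S|=m}D_Sh_t\,D_Sh_{t'}=\one\{N_m(X_t)=N_m(X_{t'})\}\,\Delta_{tm}\Delta_{t'm}.
\]

\subsection{Proposed Variance Estimator}

We will show that $\hat J_m$ estimates $\sum_k\binom kmc_k$. This suggests estimating $\sum_kc_k$ by $\hat J_1-\hat J_2+\hat J_3-\cdots$, but that series can diverge. In the example after Theorem~\ref{thm:decay}, its terms have limiting means $2\sigma^2,-2\sigma^2,2\sigma^2,\dots$, while the target is $\sigma^2$. We therefore damp it.

For an integer $\ell\ge0$, define polynomials
\[
\mathsf m_i(x)=\sum_{r=0}^i\frac{(-1)^r}{r+1}\binom ir\binom xr,\qquad
q_\ell(k)=\frac{\sum_{i=0}^\ell(i+1)\,\mathsf m_i(k-2)}{1+\ell\,2^{\ell+1}},\qquad
F_\ell(k)=1+(k-1)q_\ell(k)^2 .
\]
The $\mathsf m_i$ are Meixner polynomials. One has $F_\ell(0)=0$, and $F_\ell(k)\ge1$ for $k\ge1$. Define coefficients $\alpha_{\ell m}$ by $F_\ell(k)=\sum_{m=1}^{2\ell+1}\alpha_{\ell m}\binom km$. With $S_h^2$ the sample variance of the $h_t$, the estimator is
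\begin{equation}\label{eq:Vhat}
\hat V_\ell=\frac{S_h^2}{n_T}+\sum_{m=1}^{2\ell+1}\alpha_{\ell m}\hat J_m .
\end{equation}
For example,
\[
\hat V_0=\frac{S_h^2}{n_T}+\hat J_1,\qquad
\hat V_1=\frac{S_h^2}{n_T}+\hat J_1-\frac{16}{25}\hat J_2+\frac6{25}\hat J_3 .
\]
Only the $M+2\ell+1$ nearest controls of each treated unit are needed. Once they are found, grouping terms by $S$ evaluates \eqref{eq:Vhat} in $O(n_T)$ operations for fixed $M$ and $\ell$.

\begin{theorem}[Validity of the variance estimator]\label{thm:var}
Under Assumptions~\ref{a:samp}--\ref{a:nd}, for each fixed $\ell$,
\[
\hat V_\ell/V=1+e_\ell+o_p(1),\qquad 0\le e_\ell\le C(\ell+1)^{3M}2^{-\ell},
\]
where $e_\ell$ is nonrandom and $C$ depends only on $M,\bar w,b,c$. Hence the interval $\hat\tau\pm z_{1-\alpha/2}\max(\hat V_\ell,0)^{1/2}$ covers $\theta$ with asymptotic probability at least $1-\alpha$.

There is also a sequence $\ell\to\infty$, depending on the designs and weights but not on the outcome distributions, along which $\hat V_\ell/V\xrightarrow{p}1$ and the coverage tends to $1-\alpha$.
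\end{theorem}

\textit{Proof:} See Appendix~\ref{app:main}.

When $c_k\propto2^{-k}$, the relative excess in the control part of the variance is exactly $1/(1+\ell2^{\ell+1})$. For $\ell=0,\dots,4$ this is $100\%$, $20\%$, $5.9\%$, $2.0\%$ and $0.8\%$.

\subsection{When Variance Estimation Is Possible}

Call a sequence of outcome distributions \emph{admissible} if it satisfies Assumption~\ref{a:mom} for some $b,\delta$ and the conditional variance of the control outcomes is bounded below by a positive constant.

\begin{theorem}[Characterization]\label{thm:iff}
Take equal weights and a sequence of designs satisfying Assumptions~\ref{a:samp} and~\ref{a:rule}. The following are equivalent.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:lind} holds.
\item[(b)] $n_T\to\infty$, and $n_C\int\bar p^{\,2}\,\one\{\bar p>\varepsilon s\}\,dP=o(s^2)$ for every $\varepsilon>0$.
\item[(c)] $(\hat\tau-\theta)/\sqrt V\xrightarrow{d}N(0,1)$ for every admissible outcome sequence.
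\item[(d)] Some sequence of statistics $\tilde V$, allowed to depend on the design, satisfies $\tilde V/V\xrightarrow{p}1$ for every admissible outcome sequence.
\item[(e)] Statement (d) holds with $\tilde V=\hat V_\ell$ for some sequence $\ell\to\infty$.
\end{enumerate}
\end{theorem}

\textit{Proof:} See Appendix~\ref{app:iff}.

Condition (b) is usually the easiest to check, since it involves only the mean reuse at each location.

\subsection{Comparison with the Abadie and Imbens (2006) Estimator}

For $M=1$, their estimator is, up to negligible normalization,
\[
\hat V_{AI}=\frac{S_h^2}{n_T}+\frac1{n_T^2}\sum_jK_j(K_j-1)\hat\sigma_j^2 ,
\]
where $\hat\sigma_j^2$ is half the squared outcome difference between control $j$ and its nearest other control. The estimator of Meng et al.\ (2025) has the same form, with a pooled variance from the matched sets in place of $\hat\sigma_j^2$. Both account for the noise in a shared control. Neither is designed to account for chance variation in \emph{which} control is shared. The following example shows that this omission can dominate.

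Let $n_T=n_C=n$, and place $G=\lfloor\sqrt n\rfloor$ equally likely, widely separated groups on the line. Within a group, the treated units sit at $0$ and have outcome $0$. Controls are uniform on three short intervals around $1$, $-1.5$ and $1.75$. The first interval has $P$-mass $1/n$, and the other two share the rest of the group's mass equally. Let $f_0=0$ near $-1.5$ and $f_0=1$ on the other intervals, with independent bounded noise of variance $\sigma^2$.

Except with probability smaller than any power of $1/n$, every dense interval contains at least two controls. All treated units of a group then share one control. It lies near $1$ if that interval is occupied, and near $-1.5$ otherwise. The occupancy indicators have means tending to $1-e^{-1}$ and covariances $O(1/n)$, so $GV\to\sigma^2+e^{-1}-e^{-2}$. Each matched control has the same value of $f_0$ as its nearest other control, so the law of large numbers gives $G\hat V_{AI}\xrightarrow{p}\sigma^2$. The limit of $\hat V_{AI}/V$ is therefore arbitrarily small when $\sigma$ is small. Meanwhile $\bar p=O(1/G)$ and $s^2\asymp1/G$, so Theorems~\ref{thm:clt} and~\ref{thm:var} apply.

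\section{Examples}\label{sec:ex}

Let $r_x(z)=P\{z':\dist(x,z')\le\dist(x,z)\}$ be the population rank of $z$ as seen from $x$.

\begin{proposition}\label{prop:ex}
Suppose that Assumptions~\ref{a:samp}--\ref{a:rule} hold, that $n_T\to\infty$, and that $Q\{x:r_x(z)\le a\}\le\Gamma a$ for all $z$ and $a$.
\begin{enumerate}
\item[(i)] If $\Gamma=o(\sqrt{n_C})$, then Assumption~\ref{a:lind} holds.
\item[(ii)] If $\Gamma$ is bounded, the weights sum to one, and the conditional variances in both arms are bounded below, then Assumption~\ref{a:nd} holds and $V\asymp1/n_T+1/n_C$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R$ be the $M$th smallest of $n_C-1$ independent uniform variables. Then $\bar p(z)=\E\,Q\{x:r_x(z)<R\}\le\Gamma M/n_C$. Since $s\ge M/\sqrt{n_C}$, condition (b) of Theorem~\ref{thm:iff} holds, which gives (i).

By \eqref{eq:s} and \eqref{eq:pp} below, $s^2\le M/n_T+n_C\Gamma^2\E R^2=O(1/n_T+1/n_C)$. Conditioning on the covariates and applying Cauchy--Schwarz to the total control weights gives $V\ge\sigma^2(1/n_T+1/n_C)$, where $\sigma^2$ is the lower bound on the variances. Theorem~\ref{thm:decay} completes (ii).
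\end{proof}

\paragraph{Any dimension.} On a sphere or flat torus, suppose that $P$ has density at least $c_0$ and $Q$ has density at most $C_0$ with respect to normalized volume. Balls of equal radius have equal volume, so $\Gamma=C_0/c_0$ works in every dimension. This includes dimensions far above $n_C$, where matches do not become close.

\paragraph{Arbitrary Euclidean covariates.} In $\mathbb R^d$, Stone's lemma gives $P\{x:r_x(z)\le a\}\le\gamma_da$, with $\gamma_d$ at most exponential in $d$ (Gy\"orfi et al., 2002, Lemma 6.2). So if $dQ/dP$ is bounded, part (i) covers every $P$ without ties for $d$ up to a small multiple of $\log n_C$.

\medskip
The next result concerns the causal effect itself, and puts no continuity condition on the outcome regression.

\begin{corollary}\label{cor}
Let $P$ be uniform on the flat torus of dimension $d\le3$, and let $Q$ have a density with bounded second derivatives. Take equal weights, assume unconfoundedness, and let $n_T,n_C\to\infty$ at any rates. Then the coverage statements of Theorem~\ref{thm:var} hold for $\tau$, for every admissible outcome sequence.
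\end{corollary}

\begin{proof}
Proposition~\ref{prop:ex} gives Assumption~\ref{a:lind}. Here $\bar\varrho$ is the convolution of $\varrho$ with the symmetric probability density $y\mapsto(n_C/M)\Pr\{R>r_0(y)\}$. Since $r_0(y)$ is at least a constant times $|y|^d$, this density has second moment $O(n_C^{-2/d})$. Taylor's formula and \eqref{eq:bias} give $|\theta-\tau|=O(n_C^{-2/d})=o(s)$.
\end{proof}

\section{Extending the Variance Estimator to Other Estimators}\label{sec:ext}

Assumption~\ref{a:rule} allows kernel weights, calipers that fall back on the nearest control, and local synthetic control weights in the style of Che et al.\ (2024), provided each uses at most the $M$ nearest controls. The dissimilarity may be a score or a representation learned on an independent sample.

Bias correction is also covered. Let $\hat f$ be a bounded regression estimate from an independent sample, and replace $Y$ by $Y-\hat f(X)$ in both arms. Conditionally on $\hat f$, Theorems~\ref{thm:clt} and~\ref{thm:var} apply whether or not $\hat f$ is consistent. For equal weights, \eqref{eq:bias} becomes
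\[
|\theta-\tau|\le\|f_0-\hat f\|_{L^2(P)}\,\|\varrho-\bar\varrho\|_{L^2(P)} .
\]
The intervals cover $\tau$ whenever this product is $o(s)$. If it is not, they still describe the sampling error correctly, and the bias must be bounded separately.

\section{Conclusion}

For matching with a fixed number of neighbors, asymptotic normality and consistent variance estimation depend on one feature of the design: no control may carry a nonvanishing share of the variance. Dimension and overlap matter for these two questions only through that feature. Estimator \eqref{eq:Vhat} is consistent, as its order grows slowly, whenever any estimator is consistent for all admissible outcomes.

We have not treated a growing number of matches, matching without replacement, global balancing weights, or a dissimilarity fitted on the analysis sample. We also give no data-driven rule for letting $\ell$ grow, and we have not studied finite-sample accuracy by simulation.

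\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Abadie, A. and Imbens, G. W. (2008). On the failure of the bootstrap for matching estimators. \emph{Econometrica} 76, 1537--1557.
\item Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{J. Bus. Econ. Statist.} 29, 1--11.
\item Bousquet, O. and Houdr\'e, C. (2019). Iterated jackknives and two-sided variance inequalities. arXiv:1912.12776.
\item Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} 36, 1584--1610.
\item Che, J., Meng, X. and Miratrix, L. (2024). Caliper synthetic matching. arXiv:2411.05246.
\item Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.
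\item de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34, 275--289.
\item D\"obler, C. and Peccati, G. (2019). Quantitative CLTs for symmetric $U$-statistics using contractions. \emph{Electron. J. Probab.} 24.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Efron, B. and Thisted, R. (1976). Estimating the number of unseen species. \emph{Biometrika} 63, 435--447.
\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43, 45--63.
\item Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
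\item Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
\item Houdr\'e, C. (1997). The iterated jackknife estimate of variance. \emph{Statist. Probab. Lett.} 35, 197--201.
\item Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.
\item Koekoek, R., Lesky, P. A. and Swarttouw, R. F. (2010). \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer.
\item Lachi\`eze-Rey, R., Schulte, M. and Yukich, J. E. (2019). Normal approximation for stabilizing functionals. \emph{Ann. Appl. Probab.} 29, 931--993.
\item Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.
\item Meng, X., Smith, A. and Miratrix, L. (2025). Variance estimation after matching or re-weighting. arXiv:2506.11317.
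\item Otsu, T. and Rai, Y. (2017). Bootstrap inference of matching estimators for average treatment effects. \emph{J. Amer. Statist. Assoc.} 112, 1720--1732.
\item Radovanovi\'c, M., Nanopoulos, A. and Ivanovi\'c, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11, 2487--2531.
\item Shi, Z., Bhattacharjee, C., Balasubramanian, K. and Polonik, W. (2024). Gaussian and bootstrap approximation for matching-based average treatment effect estimators. arXiv:2412.17181.
\item Viel, S. (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\end{list}}

\appendix
\section*{Appendix}

Write $n=n_C$, $\mathcal C=[n]=\{1,\dots,n\}$ and $\lambda=nP$. Constants $C$ may depend on $M$, $\bar w$, the outcome bounds and any integers held fixed, but never on the design. Let $E_i$ integrate out control $i$, and put $\Pi_S=\prod_{i\in S}(I-E_i)$. The $E_i$ are commuting orthogonal projections in $L^2$. We abbreviate $D_{\{j\}}$ and $\Pi_{\{j\}}$ to $D_j$ and $\Pi_j$.

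Let $p_j=Q\{x:j\in N_M(x)\}$ and $|p|^2=\sum_jp_j^2$. Given the controls, $K_j$ is binomial with parameters $n_T$ and $p_j$. Also $\sum_jp_j=\sum_jK_j/n_T=M$. Hence
\begin{equation}\label{eq:s}
s^2=\frac M{n_T}+\Bigl(1-\frac1{n_T}\Bigr)\E|p|^2,\qquad \E|p|^2\le s^2,\qquad \max\Bigl(\frac M{n_T},\frac{M^2}n\Bigr)\le s^2\le M .
\end{equation}

\section{Proof of Theorem~\ref{thm:decay}}\label{app:decay}

Call a set $S$ of $m$ controls \emph{active} at $x$ if fewer than $M$ controls outside $S$ precede the last member of $S$ in the ranking from $x$. Equivalently, $S\subset N_{M+m-1}(x)$. Put $a_S=Q\{x:S\text{ is active at }x\}$.

\begin{lemma}\label{lem:count}
Let $|S|=m\le n-M$.
\begin{enumerate}
\item[(i)] $D_Sh_t=0$ unless $S$ is active at $X_t$. In all cases $D_Sh_t$ is a linear combination of control outcomes. Its coefficients depend only on covariates, and their absolute values sum to at most $2\bar wm^{M-1}$.
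\item[(ii)] $\sum_{|S|=m}a_S^2\le m^M|p|^2$.
\item[(iii)] Deleting one control increases $|p|$ by at most a factor of two.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $j^*$ be the last member of $S$. Pair each $U\subset S\setminus\{j^*\}$ with $U\cup\{j^*\}$. The two terms cancel unless $j^*$ is among the $M$ nearest controls after $U$ is deleted. This requires that $S$ be active and that at most $M-1$ other members of $S$ survive. There are at most $\sum_{i<M}\binom{m-1}i\le m^{M-1}$ such $U$. In each pair $Y_t$ cancels, and the coefficients have total size at most $2\bar w$.

(ii) A set that is active at $x$ meets $N_M(x)$. Let $a_{S,j}\le p_j$ be the $Q$-measure of the points $x$ at which $S$ is active and $j\in N_M(x)$. Then
\[
a_S^2\le m\sum_{j\in S}a_{S,j}^2\le m\sum_{j\in S}p_j\,a_{S,j}.
\]
Counting the active sets that contain $j$ gives $\sum_{S\ni j}a_{S,j}=\binom{M+m-2}{m-1}p_j\le m^{M-1}p_j$. Now sum over $S$.

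(iii) Deleting control $i$ adds to the other $p_j$ nonnegative amounts that sum to $p_i$. These additions have Euclidean norm at most $p_i\le|p|$.
\end{proof}

Let $D_ST$ be the conditional mean of $D_Sh_t$ given the controls. By part (i) and Minkowski's inequality, its conditional second moment given the control covariates is at most $4\bar w^2b^2m^{2M-2}a_S^2$. Part (ii) then gives
\begin{equation}\label{eq:Jbound}
\E\sum_{|S|=m}(D_ST)^2\le4\bar w^2b^2m^{3M-2}s^2 .
\end{equation}
The same argument, with $Q$ replaced by the empirical distribution of the treated covariates, gives \eqref{eq:Jbound} with $n_T^{-1}\sum_tD_Sh_t$ in place of $D_ST$.

Every term of $D_ST$ other than $T$ omits some member of $S$, and so is annihilated by $\Pi_S$. Thus $\Pi_SD_ST=\Pi_ST=\sum_{U\supset S}g_U$, and
\begin{equation}\label{eq:proj}
\sum_k\binom kmc_k=\E\sum_{|S|=m}(\Pi_ST)^2\le\E\sum_{|S|=m}(D_ST)^2 .
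\end{equation}
For $k\le n$, take $m=\lceil k/2\rceil\le n-M$ and use $\binom km\ge2^k/(2k)$. This proves the bound on $c_k$. Finally $\E v\le(1+\bar w)^2b^2$, so \eqref{eq:V} and \eqref{eq:s} give $V\le Cs^2$. Only the bound $b^2$ on conditional second moments was used. \qed

\section{Proof of Theorems~\ref{thm:clt} and~\ref{thm:var}}\label{app:main}

For a polynomial $F(k)=\sum_{m\ge1}\alpha_m\binom km$, put
\[
\hat V_F=\frac{S_h^2}{n_T}+\sum_m\alpha_m\hat J_m,\qquad V_F=\frac{\E v}{n_T}+\sum_kF(k)c_k .
\]
Both theorems will follow from the next statement.

\begin{proposition}\label{prop:master}
Suppose that Assumptions~\ref{a:samp}--\ref{a:rule} and condition (b) of Theorem~\ref{thm:iff} hold. Then, for each fixed real $u$ and each fixed $F$,
\[
\E e^{iu(\hat\tau-\theta)/s}-e^{-u^2V/(2s^2)}\to0,\qquad \hat V_F=V_F+o_p(s^2).
\]
\end{proposition}

\subsection{The Reuse Condition}

For fixed $x$, the ranks $r_x(X_j)$ are independent and uniform. Let $R_N$ be the $M$th smallest of $N$ independent uniform variables, and put $\phi_N(r)=\Pr(R_N>r)$. Then
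\begin{equation}\label{eq:pp}
\begin{gathered}
\bar p(z)=\int\phi_{n-1}(r_x(z))\,dQ(x),\\
\E|p|^2\le\iiint\phi_{n-1}\bigl(\max\{r_x(z),r_{x'}(z)\}\bigr)\,d\lambda(z)\,dQ(x)\,dQ(x').
\end{gathered}
\end{equation}
If exactly $i<M$ of the uniform variables lie below $r$, then $R_N-r$ has conditional mean $(1-r)(M-i)/(N-i+1)\le M/(N+1)$. Therefore
\begin{equation}\label{eq:mrl}
\int_r^1\phi_N\le\frac M{N+1}\,\phi_N(r).
\end{equation}

\begin{lemma}\label{lem:b}
Assumption~\ref{a:lind} implies condition (b). Condition (b) implies $n\to\infty$ and $s\to0$.
\end{lemma}

\begin{proof}
If $n_T$ were bounded along a subsequence, every nonzero $K_j/n_T$ would exceed $\varepsilon s$ for small $\varepsilon$, contrary to Assumption~\ref{a:lind}. Next, $\bar p(X_j)=\E[K_j/n_T\mid X_j]$, and for $y\ge0$,
\[
y^2\one\{y>\varepsilon s\}\le4(y-\varepsilon s/2)_+^2\le4y^2\one\{y>\varepsilon s/2\}.
\]
The middle function is convex, so Jensen's inequality gives (b).

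Now assume (b). Since $\int\bar p\,d\lambda=M$, we have $M^2/n\le\int\bar p^{\,2}d\lambda\le\varepsilon sM+o(s^2)$ for every $\varepsilon$. Thus $\int\bar p^{\,2}d\lambda\to0$ and $n\to\infty$. With $\phi=\phi_{n-1}$ and $a>0$,
\[
\phi(\max\{r,r'\})\le\phi(r)\one\{r>a/n\}+\phi(r')\one\{r'>a/n\}+\frac{\phi(r)\phi(r')}{\phi(a/n)} .
\]
By \eqref{eq:pp} and \eqref{eq:mrl}, $\E|p|^2\le2M\phi(a/n)+\phi(a/n)^{-1}\int\bar p^{\,2}d\lambda$. Here $\phi(a/n)\to\Pr\{\mathrm{Poisson}(a)<M\}>0$. Letting $a\to\infty$ afterwards shows that $\E|p|^2\to0$, and so $s\to0$.
\end{proof}

\subsection{Bounds on the Kernels}

For a nonnegative function $u$ on $\mathcal X^k$, norms are taken with respect to powers of $\lambda$. Define the \emph{defect} of $u$ as the largest of the following quantities:
\begin{itemize}
\item $\sup_{z_U}\|u(z_U,\cdot)\|_2$, for nonempty $U\subset[k]$ (this is $\sup u$ when $U=[k]$);
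\item the norm of $u$ as an integral operator from $L^2(\lambda^U)$ to $L^2(\lambda^{[k]\setminus U})$, for nonempty proper $U\subset[k]$.
\end{itemize}
The defect is monotone and subadditive in $u$. Replacing $u$ by its $P$-average over some coordinates, still viewed as a function on $\mathcal X^k$, increases neither the $L^2$ norm nor the defect. This follows from Minkowski's inequality and the fact that averaging is a contraction on $L^2(\lambda)$.

Fix an integer $L\ge1$. Put $N=n-2L$, $\phi=\phi_N$, and
\[
\kappa_k(z_1,\dots,z_k)=\int\phi\Bigl(\max_{i\le k}r_x(z_i)\Bigr)\,dQ(x).
\]

\begin{lemma}\label{lem:kernel}
Under condition (b), for each $k\le L$ we have $\|\kappa_k\|_2\le Cs$. There are also symmetric sets $\Omega_k\subset\mathcal X^k$ such that $\|\kappa_k\one_{\Omega_k^c}\|_2=o(s)$ and $\kappa_k\one_{\Omega_k}$ has defect $o(s)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Moments of overlaps.} Let $\mu$ be the law of $\xi=(x,R_N)$, with $x\sim Q$ independent of $R_N$. Put
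\[
B_\xi=\{z:r_x(z)<R_N\},\qquad\omega(\xi,\xi')=\lambda(B_\xi\cap B_{\xi'}).
\]
Then $\kappa_k(z_1,\dots,z_k)=\mu\{\xi:z_1,\dots,z_k\in B_\xi\}$, so $\|\kappa_k\|_2^2=\iint\omega^k\,d\mu\,d\mu$.

In a sample of $N+k$ controls, $\kappa_k(X_1,\dots,X_k)$ is the conditional mean of $a_{[k]}$. Jensen's inequality, exchangeability and Lemma~\ref{lem:count}(ii)--(iii) give
\begin{equation}\label{eq:om}
\iint\omega^k\,d\mu\,d\mu=\|\kappa_k\|_2^2\le Cs^2,\qquad1\le k\le2L .
\end{equation}

\textbf{Step 2: Removing heavy locations.} For $r\le1/2$ we have $\phi(r)\le4^L\phi_{n-1}(r)$. Hence $\kappa_1\le4^L\bar p+\phi(1/2)$, and the last term is exponentially small in $n$. Condition (b) therefore provides $\varepsilon_n\to0$ such that $H=\{\kappa_1>\varepsilon_ns\}$ satisfies $\int_H\kappa_1^2\,d\lambda=o(s^2)$.

\textbf{Step 3: Hardy's inequality.} Let $f\in L^2(\lambda)$, fix $x$, and put $W(r)=\int_{\{r_x<r\}}f\,d\lambda$. Then $W(0)=0$ and $W'(r)=n\,\E[f(X)\mid r_x(X)=r]$, where $X\sim P$. Integration by parts and \eqref{eq:mrl} give
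\[
\int_0^1W^2\phi\le\frac{2M}{N+1}\int_0^1|WW'|\,\phi,\qquad \E W(R_N)^2=2\int_0^1WW'\phi .
\]
Applying Cauchy--Schwarz to both yields $\E W(R_N)^2\le\frac{4M}{N+1}\int_0^1W'^2\phi$. Now use Jensen's inequality for $W'$ and integrate over $x$:
\begin{equation}\label{eq:hardy}
\int\Bigl(\int_{B_\xi}f\,d\lambda\Bigr)^2d\mu(\xi)\le\frac{4Mn}{N+1}\int f^2\kappa_1\,d\lambda .
\end{equation}

\textbf{Step 4: Operator norms.} Define $\mathcal U_a:L^2(\mu)\to L^2(\lambda^a)$ by
\[
\mathcal U_a\psi(z_1,\dots,z_a)=\int\psi(\xi)\prod_{i\le a}\one\{z_i\in B_\xi\setminus H\}\,d\mu(\xi).
\]
Then $\mathcal U_a^*\mathcal U_a$ has kernel $\tilde\omega^a$, where $\tilde\omega(\xi,\xi')=\lambda(B_\xi\cap B_{\xi'}\setminus H)$. Inequality \eqref{eq:hardy}, for $f$ vanishing on $H$, says that $\|\mathcal U_1\|^2\le C\varepsilon_ns$.

For $\Theta>0$ we have the pointwise bound $\tilde\omega^a\le\Theta^{a-1}\tilde\omega+\omega^a\one\{\omega>\Theta\}$. By \eqref{eq:om}, for $a<L$ the last kernel has squared Hilbert--Schmidt norm at most $\Theta^{-1}\iint\omega^{2a+1}\le Cs^2/\Theta$. Thus
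\[
\|\mathcal U_a\|^2\le C\Theta^{a-1}\varepsilon_ns+Cs\,\Theta^{-1/2}.
\]
Since $\Theta$ is arbitrary, $\|\mathcal U_a\|^2=o(s)$. The restriction of $\kappa_k$ to $(H^c)^k$, viewed as an operator between $k-a$ and $a$ coordinates, is $\mathcal U_a\mathcal U_{k-a}^*$. Its norm is therefore $o(s)$.

\textbf{Step 5: Slices.} For $1\le a\le k$, let $I_a(z_1,\dots,z_a)$ be the integral of $\kappa_k^2$ over the other $k-a$ coordinates. Then
\[
I_a=\iint\one\{z_1,\dots,z_a\in B_\xi\cap B_{\xi'}\}\,\omega^{k-a}\,d\mu\,d\mu\le\Theta^{k-a}\kappa_a^2+I_a',
\]
where $I_a'$ is the part of the integral with $\omega>\Theta$. By \eqref{eq:om}, $\int I_a'\,d\lambda^a\le Cs^2/\Theta$. With Step 2, this gives $\int_HI_1\,d\lambda=o(s^2)$.

Fix $\eta>0$, and consider the set where $z_1\notin H$ and $I_a>\eta^2s^2$. On it $\kappa_a\le\kappa_1(z_1)\le\varepsilon_ns$, so $I_a\le2I_a'$ for large $n$. As $\Theta$ is arbitrary, the integral of $I_a$ over this set is $o(s^2)$. The same holds with $\eta$ replaced by a sequence $\eta_n\to0$ that decreases slowly enough.

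Let $\Omega_k$ consist of the tuples in $(H^c)^k$ with $I_{|U|}(z_U)\le\eta_n^2s^2$ for all nonempty $U\subset[k]$. A union bound gives $\|\kappa_k\one_{\Omega_k^c}\|_2^2=o(s^2)$. Every slice of $\kappa_k\one_{\Omega_k}$ has norm at most $\eta_ns$, and Step 4 bounds its operator norms.
\end{proof}

\subsection{Products of Four Kernels}

We use the inequality of Finner (1992) in the following form. If each variable of a product measure space occurs in exactly $r$ of the nonnegative functions $f_i$, then $\int\prod_if_i\le\prod_i\|f_i\|_r$. Each norm is taken over the variables of that function.

Call four nonempty index sets \emph{connected} if they cannot be divided into two nonempty groups whose unions are disjoint.

\begin{lemma}\label{lem:four}
Let $U_1,\dots,U_4$ be connected, with every index in at least two of them. Let $u_i\ge0$ be a function of $z_{U_i}$ with $\|u_i\|_2\le1$ and defect at most $\eta\le1$. Then $\int u_1u_2u_3u_4\le\eta^{1/3}$, with all variables integrated against $\lambda$.
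\end{lemma}

\begin{proof}
Suppose first that every index occurs exactly twice. Two of the sets intersect, and by connectedness they are not equal. Say $U_1\cap U_2\ne\emptyset$ and $U_1\not\subset U_2$. Integrating $u_1u_2$ over their common variables gives a function of norm at most $\eta$, by the operator bound for $u_1$. Apply Finner's inequality with $r=2$ to this function, $u_3$ and $u_4$.

Otherwise, let $y$ denote the variables that occur four times and $z$ those that occur three times. Integrate the remaining variables using $r=2$, and then integrate $z$ using $r=3$. This bounds the integral by
\[
\int\prod_i\|v_i(y,\cdot)\|_3\,dy,
\]
where $v_i(y,z)$ is the $L^2$ norm of the corresponding slice of $u_i$. Put $\nu_i(y)=\|v_i(y,\cdot)\|_2$, which is at most $1$. If $u_i$ involves some $z$ variable, then $v_i\le\eta$, and so $\|v_i(y,\cdot)\|_3\le\eta^{1/3}\nu_i^{2/3}$. If it does not, that factor equals $\nu_i$.

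If there are no $y$ variables, some $u_i$ involves $z$, and the bound $\eta^{1/3}$ follows. If there are $y$ variables, then $\nu_i\le\eta$, so each factor is at most $\nu_i^{2/3}\le\eta^{1/6}\nu_i^{1/2}$. H\"older's inequality gives $\int\prod_i\nu_i^{1/2}dy\le1$, which completes the proof.
\end{proof}

\subsection{The Control Sample}

Until Section~\ref{app:trunc}, assume that all outcomes are bounded by a constant. It suffices to prove Proposition~\ref{prop:master} along a further subsequence of any given subsequence. We may therefore assume that $c_k/s^2\to\zeta_k$ for every $k\ge1$, and that $\E v/(n_Ts^2)\to\zeta_0$. By Theorem~\ref{thm:decay}, these limits can be summed against any polynomial in $k$.

\begin{lemma}\label{lem:ctrl}
We have $(T-\theta)/s\xrightarrow{d}N(0,\sum_{k\ge1}\zeta_k)$. For each fixed $m\ge1$,
\[
s^{-2}\sum_{|S|=m}(\Pi_ST)^2\xrightarrow{p}\sum_k\binom km\zeta_k .
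\]
\end{lemma}

\begin{proof}
Fix $L$. For $k\le L$, let $G_k$ be the conditional mean of $D_{[k]}T$ given the first $k$ controls. Then $g_{[k]}=\Pi_{[k]}G_k$. Lemma~\ref{lem:count}(i) and $\phi_{n-k}\le\phi_N$ give $|G_k|\le C\kappa_k$.

Put $\tilde g_{[k]}=\Pi_{[k]}(G_k\one_{\Omega_k})$, define $\tilde g_U$ by symmetry, and let $\tilde T=\sum_{1\le|U|\le L}\tilde g_U$. Lemma~\ref{lem:kernel} gives $n^k\E(g_{[k]}-\tilde g_{[k]})^2=o(s^2)$. Consequently, for every fixed $m\ge0$,
\[
\limsup s^{-2}\,\E\sum_{|S|=m}\bigl(\Pi_S(T-\theta-\tilde T)\bigr)^2\le\sum_{k>L}\binom km\zeta_k .
\]
The right side tends to zero as $L\to\infty$. It is therefore enough to prove the two claims for $\tilde T$, with sums restricted to $k\le L$.

The function $|\tilde g_{[k]}|$ is bounded by a constant times a sum of partial averages of $\kappa_k\one_{\Omega_k}$. This bound has norm $O(s)$ and defect $o(s)$. We claim that
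\begin{equation}\label{eq:four}
\sum_{U_1,\dots,U_4\text{ connected}}\bigl|\E\,\tilde g_{U_1}\tilde g_{U_2}\tilde g_{U_3}\tilde g_{U_4}\bigr|=o(s^4).
\end{equation}
A term vanishes if some index occurs only once. The other terms fall into boundedly many patterns. A pattern with $r$ distinct indices occurs at most $n^r$ times, and $n^rP^r=\lambda^r$. Lemma~\ref{lem:four}, after scaling each kernel by $Cs$, proves \eqref{eq:four}.

Now let $\Psi=\sum_{U,U'}\beta(U,U')\tilde g_U\tilde g_{U'}$, where $\beta$ is nonrandom, bounded, and zero on disjoint pairs. In $\Var\Psi$, two pairs contribute only if their unions intersect, and then the four sets are connected. The fourth moments are covered by \eqref{eq:four}. The products of second moments vanish unless $U_1=U_2$ and $U_3=U_4$. Since these two sets must intersect, their total is $O(s^4/n)$. Hence $\Var\Psi=o(s^4)$.

The choice $\beta(U,U')=\binom{|U\cap U'|}m$ gives $\Psi=\sum_{|S|=m}(\Pi_S\tilde T)^2$, and proves the second claim.

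For the first claim, write $\tilde T=\sum_id_i$ with martingale differences $d_i=\sum_{\max U=i}\tilde g_U$. The choice $\beta=\one\{\max U=\max U'\}$ gives $s^{-2}\sum_id_i^2\xrightarrow{p}\sum_{1\le k\le L}\zeta_k$. By \eqref{eq:four}, $\sum_i\E d_i^4=o(s^4)$, so $s^{-2}\E\max_id_i^2\to0$. These two conditions imply the normal limit, by the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2).
\end{proof}

Next we replace the unobservable projections by deletions. Put
\[
J_m=\sum_{|S|=m}(D_ST)^2-\one\{m=1\}\,\frac1n\Bigl(\sum_jD_jT\Bigr)^2 .
\]

\begin{lemma}\label{lem:del}
For each fixed $m\ge1$, $J_m=\sum_{|S|=m}(\Pi_ST)^2+o_p(s^2)$.
\end{lemma}

\begin{proof}
Let $m\ge2$, $S=[m]$ and $S'=S\setminus\{1\}$. Let $R_x$ be the $M$th smallest of the ranks $r_x(X_j)$, $j\notin S$. If $S$ is active at $x$, then $r_x(X_1)<R_x$, and $S'$ is active at $x$ in the sample without control $1$. Write $a'_{S'}$ for the active mass in that sample. Then
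\[
|E_1D_ST|\le Cn^{-2/3}a'_{S'}+C\int\one\{R_x>n^{-2/3}\}\,dQ(x).
\]
Lemma~\ref{lem:count}(ii)--(iii) gives $\E(a'_{S'})^2\le Cs^2n^{1-m}$. The probability that $R_x>n^{-2/3}$ decays faster than any power of $n$, while $s^2\ge1/n$. Thus
\begin{equation}\label{eq:E1}
n^m\,\E(E_1D_{[m]}T)^2=o(s^2),\qquad m\ge2 .
\end{equation}
We have $D_ST-\Pi_ST=(I-\Pi_S)D_ST$ and $\|(I-\Pi_S)f\|_2^2\le\sum_{i\in S}\|E_if\|_2^2$. So $\E\sum_S(D_ST-\Pi_ST)^2=o(s^2)$. Cauchy--Schwarz and \eqref{eq:Jbound} prove the claim for $m\ge2$.

For $m=1$, write $D_jT=\Pi_jT+\E D_1T+\epsilon_j$, where $\epsilon_j=E_jD_jT-\E D_1T$. The Efron--Stein inequality and $\Pi_iD_1T=\Pi_iD_{\{1,i\}}T$ give
\[
\sum_j\E\epsilon_j^2\le n(n-1)\,\E(E_1D_{\{1,2\}}T)^2=o(s^2),
\]
by \eqref{eq:E1}. The constant $\E D_1T$ cancels from $J_1$. Finally,
\[
\frac1n\,\E\Bigl(\sum_j\Pi_jT\Bigr)^2=\frac1n\sum_kk^2c_k=O(s^2/n),\qquad \frac1n\Bigl(\sum_j\epsilon_j\Bigr)^2\le\sum_j\epsilon_j^2 .
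\]
This proves the claim for $m=1$.
\end{proof}

\subsection{The Treated Sample}

Given the controls, the $h_t$ are independent, identically distributed and bounded. Deleting control $j$ changes their first two conditional moments by at most $Cp_j$. The Efron--Stein inequality and $s\to0$ give $v-\E v=o_p(1)$. Since $n_T\to\infty$, also $S_h^2-v=o_p(1)$. Using $n_Ts^2\ge1$, we obtain
\[
S_h^2/n_T=\E v/n_T+o_p(s^2),
\]
and Taylor expansion gives
\[
\E\bigl[e^{iu(\hat\tau-T)/s}\mid\text{controls}\bigr]=e^{-u^2v/(2n_Ts^2)}+O(n_T^{-1/2})=e^{-u^2\zeta_0/2}+o_p(1).
\]
Together with Lemma~\ref{lem:ctrl}, this proves the first assertion of Proposition~\ref{prop:master}.

Given the controls, the first term of \eqref{eq:J} is a $U$-statistic of order two with mean $\sum_S(D_ST)^2$. Its kernel is bounded by a constant times the number of sets active at both treated points, and that number is itself bounded. By Lemma~\ref{lem:count}(ii), the absolute kernel integrates to at most $C|p|^2$ over both arguments. Over one argument it integrates to at most $C\max_Sa_S\le C|p|$. The conditional variance of the $U$-statistic is therefore at most
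\[
C|p|^3/n_T+C|p|^2/n_T^2=O_p(s^5)=o_p(s^4).
\]
Also $\bar D$ is an average of bounded variables with conditional mean $\sum_jD_jT$. Replacing it by that mean changes $\bar D^2/n$ by $o_p(1/n)=o_p(s^2)$.

Thus $\hat J_m=J_m+o_p(s^2)$. Lemmas~\ref{lem:ctrl} and~\ref{lem:del} now give the second assertion of Proposition~\ref{prop:master}.

\subsection{Unbounded Outcomes}\label{app:trunc}

Replace each $Y$ by $Y\one\{|Y|\le A\}$. The remainder has conditional second moment at most $b_A^2=b^{2+\delta}A^{-\delta}$. The estimator is linear in the outcomes. By Theorem~\ref{thm:decay}, $\hat\tau-\theta$ changes by at most $Cb_As$ in $L^2$.

The statistic $\hat V_F$ is a fixed linear combination of the nonnegative quadratic forms
\[
\frac{S_h^2}{n_T},\qquad\frac{\bar D^2}n,\qquad\sum_{|S|=m}\frac{(\sum_tD_Sh_t)^2}{n_T(n_T-1)},\qquad\sum_{|S|=m}\frac{\sum_t(D_Sh_t)^2}{n_T(n_T-1)} .
\]
Each has expectation at most $Cs^2$ times the bound on conditional second moments. This follows from Lemma~\ref{lem:count}(i), from \eqref{eq:s}, and from the empirical version of \eqref{eq:Jbound}. By Cauchy--Schwarz, truncation changes $\hat V_F$ by at most $Cb_As^2$ in $L^1$. The same argument with Theorem~\ref{thm:decay} shows that $V$ and $V_F$ change by at most $Cb_As^2$. Letting $A\to\infty$ after taking the limit proves Proposition~\ref{prop:master}. \qed

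\subsection{Completion of the Proofs}

Theorem~\ref{thm:clt} follows from Lemma~\ref{lem:b}, Proposition~\ref{prop:master} and $cs^2\le V\le Cs^2$.

For Theorem~\ref{thm:var}, we use the orthogonality and recurrence relations for Meixner polynomials with parameters $(2,1/2)$ (Koekoek et al., 2010, Section 9.10):
\[
\sum_{x\ge0}(x+1)2^{-x}\mathsf m_i(x)\mathsf m_j(x)=\frac{4\cdot2^i}{i+1}\one\{i=j\},\qquad
x\,\mathsf m_i=-(i+2)\mathsf m_{i+1}+(3i+2)\mathsf m_i-2i\,\mathsf m_{i-1}.
\]
The definition gives $\mathsf m_i(-2)=2^i$. Since $\sum_{i\le\ell}(i+1)2^i=1+\ell2^{\ell+1}$, it follows that $q_\ell(0)=1$ and $F_\ell(0)=0$. Orthogonality, with $x=k-2$, gives
\[
\sum_{k\ge1}(k-1)2^{-k}q_\ell(k)^2=\frac1{1+\ell2^{\ell+1}} .
\]
The norms of consecutive $\mathsf m_i$ differ by a factor of at most $\sqrt2$. By the recurrence, multiplication by $k$ therefore increases this weighted $L^2$ norm by a factor of at most $C(i+1)$ on polynomials of degree at most $i$. Apply this $\lfloor3M/2\rfloor$ times and use Theorem~\ref{thm:decay}:
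\[
0\le V_{F_\ell}-V=\sum_{k\ge1}(k-1)q_\ell(k)^2c_k\le C(\ell+1)^{3M}2^{-\ell}s^2 .
\]
Here $C$ does not depend on $\ell$. With Proposition~\ref{prop:master} and Theorem~\ref{thm:clt}, this proves the assertions for fixed $\ell$.

Proposition~\ref{prop:master} holds along every sequence of outcome distributions, and hence uniformly over those satisfying Assumption~\ref{a:mom} with given constants. For each $\ell\ge1$, choose a point in the sequence beyond which
\[
\Pr\bigl(|\hat V_\ell-V_{F_\ell}|>s^2/\ell\bigr)\le1/\ell
\]
for all outcome distributions with $b=\ell$ and $\delta=1/\ell$. Take these points to be strictly increasing, and use order $\ell$ from the $\ell$th point until the next. Any fixed pair $(b,\delta)$ is eventually covered, so $\hat V_\ell-V=o_p(s^2)$. \qed

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

Lemma~\ref{lem:b} gives (a)$\Rightarrow$(b). Admissible outcomes satisfy Assumption~\ref{a:nd}, and Appendix~\ref{app:main} used Assumption~\ref{a:lind} only through (b). So (b) implies (c) and (e). Clearly (e) implies (d). Two implications remain.

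\paragraph{(c) implies (a).} Let the treated outcomes be zero. Let the control outcomes be independent of the covariates, equal to $2$ or $-2$ with probability $1/8$ each, and zero otherwise. They have variance one and characteristic function $\chi(u)=1-\tfrac12\sin^2u>0$. Put $\gamma(u)=u^2/2+\log\chi(u)$. For $u\ge0$,
\[
\gamma'(u)=u-\frac{2\sin u\cos u}{1+\cos^2u}\ge u-|\sin u| .
\]
Hence $\gamma\ge0$. For each $\varepsilon>0$ there is also $c_\varepsilon>0$ such that $\gamma(u)\ge c_\varepsilon u^2$ for $u>\varepsilon$.

Here $\theta=0$ and $\hat\tau/\sqrt V=-\sum_jy_jY_j$, where $y_j=K_j/(n_Ts)$ and $\E\sum_jy_j^2=1$. By Jensen's inequality,
\[
\E e^{i\hat\tau/\sqrt V}=\E\prod_j\chi(y_j)\ge\exp\Bigl(-\frac12+\E\sum_j\gamma(y_j)\Bigr).
\]
Under (c) the left side tends to $e^{-1/2}$. Thus $\E\sum_j\gamma(y_j)\to0$, which gives (a).

\paragraph{(d) implies (b).} Suppose (b) fails. Along a subsequence, one of two cases holds:
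\begin{enumerate}
\item[1.] $n_T$ is bounded.
\item[2.] For some $\varepsilon>0$, the set $H=\{\bar p>\varepsilon s\}$ satisfies $\int_H\bar p^{\,2}d\lambda\ge\varepsilon s^2$.
\end{enumerate}
In the second case $\lambda(H)\le\varepsilon^{-2}$, because $\int\bar p^{\,2}d\lambda\le s^2$.

Under a first outcome distribution, let all outcomes be independent of the covariates, symmetric on $\{-1,0,1\}$, and nonzero with probability $1/4$. Then $V=V^{(0)}=\tfrac14(1/n_T+s^2/M^2)\le s^2/2$.

Under a second distribution, raise this probability to $1/2$ for the treated units in case 1, and for the controls in $H$ in case 2. In case 1 the variance increases by $1/(4n_T)\ge s^2/(4Mn_T)$. In case 2 it increases by
\[
\frac1{4M^2}\,\E\sum_j(K_j/n_T)^2\one\{X_j\in H\}\ge\frac{\varepsilon s^2}{4M^2}.
\]
In both cases the new variance satisfies $V^{(1)}\ge(1+c')V^{(0)}$ for a constant $c'>0$.

Under the first distribution, the likelihood ratio of the full sample has second moment $(4/3)^{n_T}$ in case 1, and $(1+P(H)/3)^n\le e^{1/(3\varepsilon^2)}$ in case 2. Both are bounded. By Cauchy--Schwarz, events whose probability tends to zero under the first distribution also have probability tending to zero under the second. So if $\tilde V/V^{(0)}\xrightarrow{p}1$ under the first, the same holds under the second, and $\tilde V$ is not consistent for $V^{(1)}$. Both outcome sequences are admissible, which contradicts (d). \qed

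\end{document}
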